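# On the Identifiability of Quantized Factors under Non-Smooth Maps and Soft Cliffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barin-Pacela et al. (2024) proved that quantized latent factors can be recovered without supervision when the mixing map is a smooth diffeomorphism and the latent density has axis-aligned discontinuities. We show that neither smoothness nor true discontinuities are needed. For mixing maps of local distortion at most $K$, which need not be differentiable, the quantized factors are identifiable once the density jumps by a ratio larger than $K^2$. This threshold is sharp and does not depend on the dimension. The case $K=1$ contains the earlier theorem. On convex supports we also prove stability: if the jumps are smoothed over a width $\varepsilon$, and two models agree within distance $\eta$ except with probability $\delta$, their quantized factors disagree with probability $O(\varepsilon+\eta+\delta)$. This order is optimal in each term.

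## 1. Introduction

A disentangled representation gives each factor of variation in the data its own coordinate. Identifiability theory asks when the distribution of the data determines such coordinates. Under a general nonlinear mixing map, statistical independence of the factors is not enough (Hyvärinen and Pajunen, 1999; Locatello et al., 2019).

Barin-Pacela et al. (2024) obtained a positive result by asking only for the bin in which each factor falls. Suppose that the discontinuities of the latent density form an axis-aligned grid with a *backbone*, and that the mixing map is a $C^\infty$ diffeomorphism. They showed that every smooth change of coordinates that aligns the discontinuities with the axes recovers the bins.

Their argument rests on the fact that a diffeomorphism cannot create or remove a discontinuity. It does not apply to maps with kinks, such as ReLU networks, which can do both. Nor does it apply once the density is smoothed, the observations are noisy, or the fit is inexact. They left open whether steep but finite changes of density suffice under Lipschitz smooth maps. The later Cliff method (Barin-Pacela et al., 2025) works with such smoothed *cliffs* in practice, but its guarantee is still the theorem for true discontinuities. Appendix A discusses other related work.

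This paper contributes the following.

- **A sharp threshold for non-smooth maps.** Under distortion $K$, jumps of ratio greater than $K^2$ identify the quantized factors (Theorem 3). For a piecewise smooth density, a smaller ratio at a single point destroys identifiability, even if the density is known (Theorem 7). We also weaken the backbone assumption.
- **Stability.** The error is linear in the cliff width, the noise and the misfit (Theorem 4). This answers the question above for densities bounded above and below on convex supports (Corollary 5), and yields a finite-sample guarantee (Corollary 6).

## 2. From exact to stable quantized factor identifiability

### 2.1 Setup

Throughout, $d\ge2$, $B(z,r)$ is an open Euclidean ball, and $\omega_d$ is the volume of the unit ball of $\mathbb R^d$. A **model** consists of:

- an open connected set $S\subset\mathbb R^d$;
- a random vector $Z\in S$ with density $p$, giving positive probability to every nonempty open subset of $S$;
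- a mixing map $f:S\to\mathbb R^D$ that is a homeomorphism onto its image;
- a grid $G\subset S$, defined below.

Its **observed law** is the law of $f(Z)$. Primes denote a second, learned model. When $f(S)=f'(S')$, the encoder is $g=(f')^{-1}$ and we write $h=g\circ f$.

### 2.2 Quantization of factors

We follow the terminology of Barin-Pacela et al. (2024). A **separator** on axis $i$ is a nonempty connected set $\{z\in S:z_i=a\}$ whose **halves** $\{z\in S:z_i<a\}$ and $\{z\in S:z_i>a\}$ are connected. A **grid** is a finite union of separators. A point is **exclusive** if it lies on exactly one of them.

Let $A_{i,1}<\dots<A_{i,n_i}$ be the thresholds on axis $i$. The quantized factors are $q=(q_1,\dots,q_d)$, where
$$q_i(z)=\#\{k:z_i\ge A_{i,k}\}.$$
A **cell** is a nonempty level set of $q$ in $S\setminus G$. Two cells are **adjacent** if exactly one separator has them in opposite halves.

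A **relabeling** is a map $\pi$ with $\pi(k)_{\sigma(i)}=k_i$ or $n_i-k_i$. Here $\sigma$ is a permutation with $n'_{\sigma(i)}=n_i$, and the choice between the two forms depends only on $i$.

### 2.3 Two forms of identifiability

> **Exact identifiability.** If $f(Z)=f'(Z')$ almost surely, then $q'(Z')=\pi(q(Z))$ almost surely for some relabeling $\pi$.

> **Stable identifiability.** If $f(Z)$ is close to $f'(Z')$ with high probability, then $q'(Z')=\pi(q(Z))$ with high probability for some relabeling $\pi$.

In the second form the joint law of $(Z,Z')$ is arbitrary, and the images of $f$ and $f'$ may differ. For example, $Z'$ may be the output of a random encoder applied to a noisy copy of $f(Z)$.

## 3. What to assume on $p$ when $f$ is not differentiable

### 3.1 Distortion

We say that $f$ has **distortion at most $K$** if, for every $z\in S$ and $K_1>K$, there is a norm $N$ on $\mathbb R^d$ such that
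$$N(u-v)\le |f(u)-f(v)|\le K_1N(u-v)\quad\text{for all }u,v\text{ near }z.$$

Every $C^1$ embedding has distortion $1$, however badly conditioned its Jacobian is: take $N$ proportional to $|Df(z)\,\cdot|$. A residual block $z+F(z)$, with $F$ a ReLU network of Lipschitz constant $a<1$, has distortion at most $(1+a)/(1-a)$. Precomposing with a $C^1$ diffeomorphism preserves any distortion bound.

### 3.2 Cliffs

A discontinuity of $p$ is **non-removable** if no version of the density is continuous there. Let $\overline p(z)$ and $\underline p(z)$ be the essential upper and lower limits of $p$ at $z$. The discontinuity is non-removable exactly when $\overline p(z)=\infty$ or $\overline p(z)>\underline p(z)$.

A point $z\in G$ is a **$K$-cliff** if one of the following holds.

- **(a)** There are $b_+>K^2b_-\ge0$ and a separator through $z$ such that, almost everywhere near $z$, $p\ge b_+$ on one side and $p\le b_-$ on the other.
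- **(b)** $\overline p(z)=\infty$, or $\overline p(z)>K^{2d}\underline p(z)$.

Case (a) is our main interest. Case (b) covers discontinuities that are not jumps, and makes every non-removable discontinuity on $G$ a $1$-cliff. The **contrast** of two positive numbers is the larger divided by the smaller.

### 3.3 Soft cliffs

Stability requires quantitative assumptions. Fix $\theta=(d,L,\rho,K,\tau,\lambda)$ with $L,K,\tau\ge1$, $0<\rho\le1$ and $\lambda>1$. For $\varepsilon\ge0$, let $\mathcal M_\varepsilon$ be the class of models satisfying the following.

- **(A1)** $S$ is convex with diameter at most $L$, and every cell contains a ball of radius $\rho$.
- **(A2)** On $S$, $L^{-1}\le p\le L$ and $L^{-1}|u-v|\le|f(u)-f(v)|\le L|u-v|$.
- **(A3)** For each $z\in S$, some norm $N$ satisfies $N(u-v)\le|f(u)-f(v)|\le KN(u-v)$ on $S\cap B(z,\rho)$.
- **(A4)** Let $u,v\in S$ be farther than $\varepsilon$ from $G$, with $|u-v|<\rho$. The contrast of $p(u)$ and $p(v)$ is at most $\tau$ if they are in the same cell, and at least $\lambda$ if they are in adjacent cells.

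Within distance $\varepsilon$ of the grid, only (A2) constrains $p$. For $\varepsilon>0$ the density can therefore be $C^\infty$. It may also have discontinuities inside cells, of any shape and of contrast at most $\tau$. The factors need not be independent.

## 4. Overview of the main results

> **Assumptions.** Both mixing maps have distortion at most $K$. Both densities have cliffs along their grids. The true grid is *rigid* (Section 5.2), which is weaker than having a backbone.

> **Conclusions.**
> - With true jumps and no other discontinuities, contrast above $K^2$ gives exact identifiability.
> - In $\mathcal M_\varepsilon$, the condition $\lambda>\tau K^2$ gives stable identifiability with a linear error bound.
> - Neither threshold can be lowered.

The Jacobian determinant of $h$ is only known to vary locally by a factor of at most $K^{2d}$. A volume comparison alone would therefore require cliffs exponentially high in $d$. However, the two sides of a separator share the same tangential stretching. Only the normal direction can hide a jump, and this is why the threshold is $K^2$.

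## 5. Main theorems

### 5.1 Cliff preservation theorem

**Theorem 1.** *Let two models have the same image and the same observed law, and let both mixing maps have distortion at most $K$. If $z$ is a $K$-cliff of $p$, then $h(z)$ is a non-removable discontinuity of $p'$.*

The proof is in Appendix B.

### 5.2 Grid structure recovery theorem

A grid is **rigid** if every axis has a separator, and the partition by axes is the only partition of the separators into at most $d$ classes of pairwise disjoint separators.

A **backbone** consists of one separator per axis, with a common point, each meeting all separators on the other axes. A grid with a backbone is rigid. Indeed, the backbone separators lie in $d$ different classes, and any other separator on axis $i$ meets all of them except the $i$-th.

The converse fails. Take $S=\{z\in(0,5)^d:\max_{i,j}|z_i-z_j|<3/2\}$, with thresholds $1,2,3,4$ on every axis. For $i\ne j$, the separators $\{z_i=k\}$ and $\{z_j=l\}$ meet exactly when $|k-l|\le1$, so there is no backbone. But the $d$ separators at threshold $k$ lie in different classes and force the classes at threshold $k+1$, so the grid is rigid.

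**Theorem 2.** *Let $h:S\to S'$ be a homeomorphism with $h(G)=G'$. Then $h$ maps separators onto separators and halves onto halves. If $G$ is rigid, there is a relabeling $\pi$ with $q'\circ h=\pi\circ q$ on $S\setminus G$.*

**Principle of the proof.** Tangent spaces are unavailable, so we use the local components of $S\setminus G$. At a point on $m$ separators, their adjacencies form an $m$-dimensional cube, from which the separators can be read off. Appendix C gives the proof.

### 5.3 Quantized factor identifiability theorem

**Theorem 3.** *Let two models have the same image and the same observed law. Suppose that in each model the mixing map has distortion at most $K$, all non-removable discontinuities lie on the grid, and the $K$-cliffs are dense in the grid. If $G$ is rigid, there is a relabeling $\pi$ such that*
$$q'(h(z))=\pi(q(z))\qquad\text{for all }z\in S\setminus G.$$
*Moreover, $h$ maps each separator onto the corresponding separator of $G'$.*

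*Proof.* By Theorem 1, $h$ maps a dense subset of $G$ into $G'$. Since $G'$ is closed in $S'$, we have $h(G)\subset G'$. Exchanging the models gives $h(G)=G'$. Now apply Theorem 2. ∎

With $K=1$, smooth maps and a backbone, this gives the main theorem of Barin-Pacela et al. (2024).

### 5.4 Stable identifiability theorem and corollaries

**Theorem 4.** *Suppose that $\lambda>\tau K^2$. There is a constant $C$, depending only on $\theta$, with the following property. Take two models in $\mathcal M_\varepsilon$ with $G$ rigid, any coupling of $Z$ and $Z'$, and any $\eta\ge0$. Put*
$$\delta=\mathbb P\big(|f(Z)-f'(Z')|>\eta\big).$$
*If $\varepsilon+\eta+\delta<1/C$, there is a relabeling $\pi$ such that*
$$\mathbb P\big(q'(Z')\ne\pi(q(Z))\big)\le C(\varepsilon+\eta+\delta).$$
*Moreover, $q'(z')=\pi(q(z))$ whenever $|f(z)-f'(z')|\le\eta$ and $\operatorname{dist}(z,G\cup\partial S)>C(\varepsilon+\eta+\delta^{1/d})$.*

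In particular, the number of bins of each factor is recovered exactly. The constant does not depend on the observed dimension $D$.

**Principle of the proof.**

- **Step 1.** A compactness argument shows that a cliff of one model cannot lie inside a cell of the other, unless the coupling fails nearby.
- **Step 2.** We propagate this from the center of each cell toward its boundary. A covering argument bounds the exceptional probability.
- **Step 3.** The resulting bijection of cells preserves adjacency, and hence halves and axes.

The full proof is in Appendix D.

**Corollary 5 (smooth maps).** *Replace (A3) by the condition that $Df$ is $L$-Lipschitz. Replace the same-cell bound in (A4) by the condition that $\log p$ is $L$-Lipschitz on the part of each cell farther than $\varepsilon$ from $G$. Then Theorem 4 holds for every $\lambda>1$, with $C=C(d,L,\rho,\lambda)$.*

*Proof.* On $S\cap B(z,r)$,
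$$|f(u)-f(v)-Df(z)(u-v)|\le Lr|u-v|\le L^2r\,|Df(z)(u-v)|.$$
For small $r\le\rho$, (A1)–(A4) therefore hold with $r$ in place of $\rho$, $K=(1+L^2r)/(1-L^2r)$ and $\tau=e^{Lr}$. Choose $r$ so that $\tau K^2<\lambda$. ∎

For samples, let $d_P$ be the Prokhorov metric. Set $r_n=(\log n/n)^{1/d}$ if $d\ge3$, and $r_n=(\log n)^{3/4}n^{-1/2}$ if $d=2$.

**Corollary 6 (finite samples).** *Let $\lambda>\tau K^2$, and let the true model lie in $\mathcal M_\varepsilon$ and have a rigid grid. Let $Z^{(1)},\dots,Z^{(n)}$ be independent copies of $Z$. Suppose that the data satisfy $|X^{(k)}-f(Z^{(k)})|\le\eta$ for all but at most $\delta n$ indices.*

*Choose a model in $\mathcal M_\varepsilon$ whose observed law minimizes, to within $r_n$, the $d_P$-distance to the empirical law of the data. Let $\hat q(x)$ be the label of a cell whose image under $f'$ is nearest to $x$. If $\varepsilon+\eta+\delta+r_n$ is small enough, then with probability $1-O(n^{-2})$ some relabeling satisfies*
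$$\mathbb P_Z\big(\hat q(f(Z))\ne\pi(q(Z))\big)\le C(\theta,S)\,(\varepsilon+\eta+\delta+r_n).$$

*Proof.* We use two published results.

1. For a density bounded above and below on a bounded connected Lipschitz domain, the $\infty$-Wasserstein distance to the empirical measure is $O(r_n)$ with probability $1-O(n^{-2})$ (García Trillos and Slepčev, 2015, Theorem 1.1).
2. If two laws have $d_P<t$, they have a coupling with $\mathbb P(|X-X'|>t)\le t$. Conversely, such a coupling gives $d_P\le t$ (Strassen, 1965).

Thus the true observed law is within $O(\eta+\delta+r_n)$ of the empirical law. So it is within some $t=O(\eta+\delta+r_n)$ of the fitted law, and Theorem 4 applies to a coupling with $\mathbb P(|f(Z)-f'(Z')|>t)\le t$.

If $|f(Z)-f'(Z')|\le t$ and $\operatorname{dist}(Z',G'\cup\partial S')>2Lt$, then (A2) gives $\hat q(f(Z))=q'(Z')$. The distance condition fails with probability $O(t)$, by Lemma 11(i). ∎

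### 5.5 Sharpness

**Theorem 7.** *Let $z_0$ be an exclusive point of $G$. Suppose that, near $z_0$, the restrictions of $p$ to the two sides extend to positive $C^1$ functions whose contrast at $z_0$ is less than $K^2$. Then two models with this same $S$, $p$ and $G$, and with bi-Lipschitz mixing maps of distortion at most $K$, have the same image and observed law but violate exact identifiability.*

Consider a positive density that is continuous off a rigid grid and has such extensions at every exclusive point. Let $\lambda_*$ be the infimum of its contrasts. By Theorems 3 and 7, the critical distortion for identifiability with this density is exactly $\sqrt{\lambda_*}$.

**Proposition 8.** *Fix $d,K,\tau,\lambda$, and take $L$ large enough and $\rho$ small enough.*

1. *If $\lambda\le\tau K^2$, the conclusion of Theorem 4 fails, even with $\varepsilon=\eta=\delta=0$.*
2. *Each of $\varepsilon,\eta,\delta$ can cause an error of its own order while the other two vanish.*
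3. *If $K>1$, every estimator based on $n$ noiseless samples has worst-case expected error at least $cn^{-1/d}$ over the models of $\mathcal M_0$ with rigid grids, even after the best relabeling.*

Thus for $K>1$ the sample rate in Corollary 6 is optimal up to a logarithmic factor. Both results are proved in Appendix E.

## 6. Conclusion and future work

Identifiability of quantized factors is decided by comparing the contrast of the cliffs with the squared distortion of the mixing map. Above this threshold, recovery tolerates kinks, smoothing, noise and an inexact fit.

Several limitations remain. The constant in Theorem 4 comes from compactness, so it is not explicit, and unlike the threshold it depends on $d$. That theorem assumes convex supports and densities bounded above and below, while Theorem 3 does not. Rigidity is sufficient, and we do not claim that it is necessary. Finally, we give no efficient algorithm for the estimator of Corollary 6.

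## Appendix A. Related work

**Identifiability from singularities.** The closest result is that of Barin-Pacela et al. (2024). We take from it the problem and the plan of first preserving the grid and then recovering its structure. Manring and Huang (2026) identify the factors themselves for real analytic maps and i.i.d. sources with a known, kinked density. Kivva et al. (2022) treat piecewise affine maps with Gaussian mixture latents. These two works obtain finer conclusions on narrower classes, and both assume an exact match of distributions.

**Approximate identifiability.** Buchholz and Schölkopf (2024) study maps close to local isometries, and Nelson et al. (2026) study bi-Lipschitz decoders. Their bounds concern continuous representations and contain a term for the departure from isometry. Our bound concerns quantized factors and has no such term, as long as the distortion is below the threshold.

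**Tools.** Lemma 9 is a volume version of the classical Hadamard jump condition. Comparing image volumes of neighboring regions where a bi-Lipschitz map is nearly affine is an idea of Burago and Kleiner (1998); see also McMullen (1998). Recovering halves from graph distances is due to Djoković (1973). Theorem 7 adapts the measure-preserving constructions of Hyvärinen and Pajunen (1999) and Buchholz et al. (2022). Proposition 8(3) uses the standard boundary perturbations of Korostelev and Tsybakov (1993).

## Appendix B. Proof of cliff preservation (Theorem 1)

Write $T^\gamma$ for the closed $\gamma$-neighborhood of $T$. For compact $T$, $\operatorname{vol}T^\gamma\to\operatorname{vol}T$ as $\gamma\to0$.

**Lemma 9.** *Let $B$ be an open ball centered on a hyperplane $\Pi$, with open halves $B^\pm$. Let $h:B\to\mathbb R^d$ satisfy*
$$N(u-v)\le N'(h(u)-h(v))\le\Lambda N(u-v)\tag{1}$$
*for two norms $N,N'$. Suppose that $\operatorname{vol}h(T)\ge b_+\operatorname{vol}T$ for all compact $T\subset B^+$, and $\operatorname{vol}h(T)\le b_-\operatorname{vol}T$ for all compact $T\subset B^-$. Then $b_+\le\Lambda b_-$.*

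*Proof.* We first note a covering property. Under (1), the image of a closed $N$-ball of radius $s$ about $u$ contains the open $N'$-ball of radius $s$ about $h(u)$. Indeed, by invariance of domain the boundary of this image lies in the image of the sphere, which is at $N'$-distance at least $s$ from $h(u)$.

By Rademacher's theorem, the restriction of $h$ to $\Pi\cap B$ is differentiable at some point. Translate so that this point and its image are $0$. By Arzelà–Ascoli, the maps $h_r(u)=h(ru)/r$ converge locally uniformly, along a sequence $r\to0$, to a map $h_0:\mathbb R^d\to\mathbb R^d$. This map satisfies (1) and is linear on $\Pi$.

For compact $T$ and $\gamma>0$, we eventually have $h_r(T)\subset h_0(T)^\gamma$. By the covering property, we also eventually have $h_0(T)\subset h_r(T^\gamma)$. Hence both volume inequalities pass to $h_0$ on the open half-spaces. They extend to the closed half-spaces, since $\Pi$ and $h_0(\Pi)$ are null sets.

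The covering property also shows that $h_0$ is onto. It is therefore a homeomorphism taking the two sides of $\Pi$ onto the two sides of the hyperplane $h_0(\Pi)$.

Choose linear coordinates $u=(\bar u,u_d)$ in the source and $y=(\bar y,y_d)$ in the target as follows. The coordinate $u_d$ is the signed $N$-distance to $\Pi$, positive on the $+$ side. The coordinate $y_d$ is the signed $N'$-distance to $h_0(\Pi)$, positive on the image of that side. The others are chosen so that $h_0(\bar u,0)=(\bar u,0)$. This change multiplies $b_+$ and $b_-$ by the same positive constant, and we keep their names.

For $y=h_0(u)$, the numbers $y_d$ and $u_d$ have the same sign. By (1), for some constant $C_0$,
$$|u_d|\le|y_d|\le\Lambda|u_d|,\qquad|\bar y-\bar u|\le C_0|u_d|.$$
Since $h_0$ is onto, for small $t>0$ we obtain
$$h_0\big([-1,1]^{d-1}\times[0,t]\big)\subset[-1-C_0t,1+C_0t]^{d-1}\times[0,\Lambda t],$$
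$$h_0\big([-1,1]^{d-1}\times[-t,0]\big)\supset[-1+C_0t,1-C_0t]^{d-1}\times[-t,0].$$
Thus $b_+\le\Lambda(1+C_0t)^{d-1}$ and $b_-\ge(1-C_0t)^{d-1}$. Let $t\to0$. ∎

*Proof of Theorem 1.* Suppose that some version of $p'$ is continuous at $h(z)$, with value $a$. Fix $K_1>K$. Near $z$, the map $h$ satisfies (1) for suitable norms, with $\Lambda=K_1^2$. Equality of the observed laws gives $\int_Tp=\int_{h(T)}p'$ for Borel sets $T$.

The $d$-dimensional Hausdorff measure of a norm is a multiple of volume. So there is $k>0$ with $k\operatorname{vol}T\le\operatorname{vol}h(T)\le\Lambda^dk\operatorname{vol}T$ near $z$. It follows that
$$ka\le\underline p(z)\le\overline p(z)\le\Lambda^dka.$$
Hence $\overline p(z)<\infty$ and $\overline p(z)\le K_1^{2d}\underline p(z)$. Letting $K_1\downarrow K$ excludes case (b).

In case (a) we have $\overline p(z)>0$, so $a>0$. For $0<\gamma<a$, Lemma 9 applies on a small ball about $z$ and gives
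$$\frac{b_+}{a+\gamma}\le K_1^2\,\frac{b_-}{a-\gamma}.$$
Letting $\gamma\downarrow0$ and $K_1\downarrow K$ contradicts $b_+>K^2b_-$. ∎

## Appendix C. Proof of grid structure recovery (Theorem 2)

### C.1 From halves to axes

**Lemma 10.** *Let $G$ be rigid, and view each half as the set of cells it contains. Let $\pi$ be a bijection from the cells of $G$ to those of $G'$ such that $\pi$ and $\pi^{-1}$ take halves to halves. Then $\pi$ acts on labels as a relabeling.*

*Proof.* Near an exclusive point of a separator there are two cells separated by it alone. So distinct separators split the set of cells differently, and $\pi$ induces a bijection of separators.

Two distinct separators $H_1,H_2$ meet if and only if all four intersections of their halves contain a cell. If they meet, this is clear near a common point. If they do not, the connected set $H_2$ lies in one half of $H_1$. The other half of $H_1$ is connected and misses $H_2$, so it lies in one half of $H_2$, and one of the four intersections is empty.

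The bijection of separators therefore preserves disjointness in both directions. Pull back the partition of the separators of $G'$ by axes. By rigidity, the result is the partition of those of $G$ by axes. This gives a permutation $\sigma$ with $n'_{\sigma(i)}=n_i$.

For cells $\Omega_1,\Omega_2$, the number $|q_i(\Omega_1)-q_i(\Omega_2)|$ counts the separators on axis $i$ between them. It therefore equals $|q'_{\sigma(i)}(\pi\Omega_1)-q'_{\sigma(i)}(\pi\Omega_2)|$. Since $S$ is open and connected, $q_i$ takes every value in $\{0,\dots,n_i\}$ on cells. An isometry of this set is the identity or the reversal. ∎

### C.2 Recovery of separators

Let $m(z)$ be the number of separators through $z$. Removing $G$ from any small ball about $z$ leaves $2^{m(z)}$ components. We call them orthants and index them by sign vectors.

By continuity and connectedness, $h$ takes each sufficiently small orthant at $z$ into a single orthant at $h(z)$. The same holds for $h^{-1}$, and the two induced maps on sign vectors are inverse to each other. Hence $m'(h(z))=m(z)$. In particular, $h$ and $h^{-1}$ preserve exclusive points.

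Two distinct orthants differ in exactly one sign if and only if their closures share exclusive points arbitrarily near $z$. So the induced map is an isomorphism of cube graphs. Such an isomorphism permutes the coordinates and flips some signs.

Let $H$ be a separator through $z$. We have found a separator $H'_z$ such that, near $z$, points of $S\setminus G$ on opposite sides of $H$ go to opposite sides of $H'_z$. Every point of $H$ is a limit of such points from both sides. Hence $h$ maps a neighborhood of $z$ in $H$ into $H'_z$.

If two such neighborhoods overlap, they share an exclusive point, whose image is exclusive. So $H'_z$ is locally constant on $H$. By connectedness, $h(H)\subset H'$ for a single separator $H'$. Likewise $h^{-1}(H')$ lies in a single separator, which contains $H$ and thus equals $H$.

Therefore $h(H)=H'$, and $h$ maps the two components of $S\setminus H$ onto those of $S'\setminus H'$. The same holds for $h^{-1}$. Cells are the nonempty intersections of one half of each separator, so $h$ induces a bijection of cells. If $G$ is rigid, Lemma 10 completes the proof. ∎

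## Appendix D. Proof of stable identifiability (Theorem 4)

All constants in this appendix depend only on $\theta$. Put $\Delta=\varepsilon+\eta+\delta$. Rigidity is used only at the very end, so every earlier statement also holds with the models exchanged.

### Preliminaries

Cells are open and convex. Let $\ell(z)=\operatorname{dist}(z,G\cup\partial S)$ be the **depth** of $z$. On a cell $\Omega$, this is the distance to the complement of $\Omega$, so it is concave there. Let $o_\Omega$ be a deepest point of $\Omega$. Then $\ell(o_\Omega)\ge\rho$.

Call a ball in $S$ **bisected** if it is centered on a separator and meets no other separator.

**Lemma 11.**

- *(i) $\mathbb P(\ell(Z)\le t)\le dL^2t/\rho$ for all $t\ge0$.*
- *(ii) Any two adjacent cells contain the two halves of a bisected ball of radius $\rho$.*
- *(iii) For $y\in G$ and $0<t\le\rho$, there is a bisected ball $B(w,t)$ with $|w-y|\le Lt/\rho$.*
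- *(iv) The distance between two cells in the adjacency graph is the number of separators between them.*

*Proof.* (i) We may assume $t<\rho$. Shrink each cell $\Omega$ toward $o_\Omega$ by the factor $1-t/\rho$. By concavity the resulting points have depth greater than $t$. The fraction of volume lost is at most $dt/\rho$. Finally, $p\le L$ and $\operatorname{vol}S\le L$.

(ii) Let $H$ separate the two cells. Let $W$ be the intersection of $S$ with the halves that contain both cells. It is open and convex, meets no separator except $H$, and contains a ball of radius $\rho$ on each side of $H$. The segment between their centers meets $H$ at a point $w_0$, and $B(w_0,\rho)\subset W$.

(iii) The point $y$ lies in the closures of two adjacent cells, and on the separator between them. Shrink the ball from (ii) toward $y$ by the factor $t/\rho$. It remains in $W$.

(iv) Each step in the graph crosses one separator. A generic segment between the cells crosses exactly the separators between them, one at a time. ∎

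Let $E$ be the event $|f(Z)-f'(Z')|>\eta$. We record where the coupling fails with the measure
$$\beta(U)=\mathbb P(E,\ f(Z)\in U)+\mathbb P(E,\ f'(Z')\in U)$$
on $\mathbb R^D$. Its total mass is $2\delta$. We will use the following fact.

**(M)** If $B(z,s)\subset S$ and $\beta(B(f(z),Ls))<\omega_ds^d/L$, then some $z'\in S'$ satisfies $|f(z)-f'(z')|<Ls+\eta$.

Indeed, $\mathbb P(Z\in B(z,s))\ge\omega_ds^d/L$, so with positive probability $Z\in B(z,s)$ and $E$ does not occur.

### D.1 Step 1: a cliff cannot lie inside a cell

Put $M=5L^2/\rho$ and $R=2LM$, and define
$$V(z,t)=\{z'\in S':|f'(z')-f(z)|<t\}.$$

**Lemma 12.** *There is $c_0\in(0,1)$ such that $V(z,t)$ is nonempty and contained in one cell of $G'$ whenever*
$$0<t\le c_0,\qquad\varepsilon+\eta\le c_0t,\qquad\ell(z)\ge Rt,\qquad\beta(B(f(z),Rt))\le c_0t^d.\tag{2}$$

*Proof.* For small $c_0$, nonemptiness follows from (M) with $s=t/(2L)$.

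Suppose that the other assertion fails with $c_0=1/n$ for all large $n$. The models, the coupling, $D$, $\varepsilon$, $\eta$, $z$ and $t$ may all depend on $n$. We pass to subsequences freely.

*Rescaling.* Some segment with endpoints in $V(z,t)$ meets $G'$, at a point $y'$. Since $V(z,t)$ has diameter at most $2Lt$, we have $|f'(y')-f(z)|\le(1+2L^2)t$. By Lemma 11(iii), there is a bisected ball $B(w',t)\subset S'$ on which
$$|f'-f(z)|\le(1+2L^2+L^2/\rho+L)t\le Mt.$$
We may assume that its separator is on a fixed axis $i$. Define
$$F_n(u)=\frac{f(z+tu)-f(z)}t,\qquad F'_n(v)=\frac{f'(w'+tv)-f(z)}t$$
on the rescaled supports. Both maps satisfy the bi-Lipschitz bounds of (A2). Let $B=B(0,1/2)$.

*A limiting map.* For $v\in B$, apply (M) to the primed model at $w'+tv$, with radius $s_nt$, where $s_n=(2L/(n\omega_d))^{1/d}$. For large $n$ its hypothesis follows from (2). We obtain a point $h_n(v)$ with
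$$|F_n(h_n(v))-F'_n(v)|\le e_n:=Ls_n+1/n.$$
Since $e_n\to0$, for large $n$ we have
$$|h_n(v)|\le L(M+e_n)\le R-2,\qquad|h_n(v)-h_n(\tilde v)|\le L^2|v-\tilde v|+2Le_n.$$
Choose a subsequence that converges on a countable dense subset of $B$. By the second estimate, it converges uniformly on $B$ to a Lipschitz map $h$. Consequently
$$\gamma_n:=L\Big(\frac1n+\sup_{v\in B}|F_n(h(v))-F'_n(v)|\Big)\longrightarrow0.$$

The norms given by (A3) at $z$ and $w'$ lie between $|\cdot|/(KL)$ and $L|\cdot|$. We may assume that they converge to norms $N$ and $N'$. Since $Rt<\rho$ for large $n$, (A3) gives in the limit
$$K^{-1}N'(v-\tilde v)\le N(h(v)-h(\tilde v))\le KN'(v-\tilde v).$$
So $h$ satisfies an inequality of the form (1), with $\Lambda=K^2$.

*The densities.* For large $n$, (A4) gives $a_n\le p\le\tau a_n$ on $B(z,(R-1)t)$, where $a_n$ is the infimum of $p$ there.

Next consider the points $w'+tv$ with $|v|<3/4$ and $|v_i|>1/n$. They are farther than $\varepsilon$ from $G'$, so (A4) applies to every pair of them. Two points on opposite sides have contrast at least $\lambda$. The higher side is the same for all such pairs, since otherwise $\lambda^2\le\tau^2$.

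Hence, among these points, $p'\le b_n$ on one side and $p'\ge\lambda b_n$ on the other, where $b_n$ is the supremum on the low side. We may assume that the high side corresponds to a fixed half $B^+$ of $B$. We may also assume that $a_n\to a$ and $b_n\to b$ in $[1/L,L]$.

*The volumes.* Put $U=(Z-z)/t$ and $U'=(Z'-w')/t$, and let $T\subset B$ be compact. Outside $E$, the lower Lipschitz bounds give
$$U'\in T\ \Rightarrow\ U\in h(T)^{\gamma_n},\qquad U\in h(T)\ \Rightarrow\ U'\in T^{\gamma_n}.$$
For large $n$, the first premise puts $f'(Z')$ in $B(f(z),Rt)$, and the second puts $f(Z)$ in that ball. By (2), each implication therefore fails with probability at most $t^d/n$. Taking probabilities and dividing by $t^d$ gives, for large $n$,
$$\lambda b_n\operatorname{vol}T\le\tau a_n\operatorname{vol}\big(h(T)^{\gamma_n}\big)+1/n\qquad(T\subset B^+),$$
$$a_n\operatorname{vol}h(T)\le b_n\operatorname{vol}\big(T^{\gamma_n}\big)+1/n\qquad(T\subset B^-).$$
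Let $n\to\infty$. Lemma 9 applies with $b_+=\lambda b/(\tau a)$ and $b_-=b/a$. It gives $\lambda\le\tau K^2$, a contradiction. ∎

### D.2 Step 2: recovery of cells

Put $\kappa=\min(c_0/L,1/R)$, $t(z)=\kappa\ell(z)$ and $c_1=c_0(\kappa/R)^d$. Call $z$ **good** if
$$\ell(z)>\frac{\varepsilon+\eta}{c_0\kappa}\quad\text{and}\quad\beta(B(f(z),r))\le c_1r^d\ \text{ for all }r\ge\ell(z).$$
In particular,
$$z\text{ is good whenever }\ \ell(z)>\max\Big\{\frac{\varepsilon+\eta}{c_0\kappa},\ \Big(\frac{2\delta}{c_1}\Big)^{1/d}\Big\}.\tag{3}$$
We take $\Delta$ small enough that every $o_\Omega$ is good.

Let $z\in\Omega$ be good, and put $z_s=(1-s)z+so_\Omega$ for $0\le s\le1$. By concavity, $\ell(z_s)\ge\max(\ell(z),s\rho)$. Thus $|z_s-z|\le(L/\rho)\ell(z_s)$. Since $R\kappa\le1$ and $1+L^2/\rho\le R$,
$$B\big(f(z_s),Rt(z_s)\big)\subset B\big(f(z),R\ell(z_s)\big).$$
The larger ball has $\beta$-measure at most $c_1R^d\ell(z_s)^d=c_0t(z_s)^d$. The other conditions of (2) hold at $(z_s,t(z_s))$ by the choice of $\kappa$ and because $\ell(z_s)\ge\ell(z)$.

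By Lemma 12, $V(z_s,t(z_s))$ is nonempty and lies in one cell. Any point of this set stays in it under small changes of $s$. So the cell is locally constant in $s$, and hence constant. Its value at $s=1$ depends only on $\Omega$; call it $\pi(\Omega)$. We have proved that
$$\emptyset\ne V(z,t(z))\subset\pi(\Omega)\qquad\text{for every good }z\in\Omega.\tag{4}$$
Since $\eta<t(z)$, every $z'$ with $|f(z)-f'(z')|\le\eta$ lies in $\pi(\Omega)$.

We now bound the probability that $Z$ is not good. The depth condition fails with probability $O(\varepsilon+\eta)$, by Lemma 11(i).

For the other condition, consider all balls $B(x,r)$ with $x\in f(S)$ and $\beta(B(x,r))>c_1r^d$. Their radii are bounded. By the Vitali covering lemma, there is a countable disjoint subfamily $B(x_k,r_k)$ whose fivefold enlargements cover them all. By (A2),
$$\sum_k\mathbb P\big(f(Z)\in B(x_k,5r_k)\big)\le L\omega_d(5L)^d\sum_kr_k^d\le L\omega_d(5L)^d\,\frac{2\delta}{c_1}.$$
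Adding $\mathbb P(E)$, we obtain a constant $C_1$ with
$$\mathbb P\big(\operatorname{cell}(Z')\ne\pi(\operatorname{cell}(Z))\big)\le C_1\Delta.\tag{5}$$

Exchanging the models gives a map $\pi'$ in the opposite direction with the same bound. Every cell has probability at least $\omega_d\rho^d/L$. When $2C_1\Delta$ is smaller than this, both $\pi'\circ\pi$ and $\pi\circ\pi'$ must fix every cell. So $\pi$ is a bijection with inverse $\pi'$.

### D.3 Step 3: recovery of adjacency and axes

Let $\Omega_1,\Omega_2$ be adjacent across $H$, and let $B(w,\rho)$ be the ball of Lemma 11(ii). For a constant $s\le\rho/4$ to be fixed below, put
$$T=\{z\in\Omega_1\cap B(w,\rho/2):\operatorname{dist}(z,H)<s\}.$$
Then $\mathbb P(Z\in T)\ge c_2s$ for a constant $c_2>0$ independent of $s$.

Each $z\in T$ is within $2s$ of a point $\tilde z\in\Omega_2$ of depth $s$, on the normal to $H$ through $z$. If $\Delta$ is small in terms of $s$, then $\eta\le s$, and $\tilde z$ is good by (3). By (4), some $\tilde z'\in\pi(\Omega_2)$ satisfies $|f'(\tilde z')-f(\tilde z)|<s$.

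When $Z\in T$ and $E$ does not occur, $Z'$ is therefore within $L(\eta+2Ls+s)\le4L^2s$ of $\pi(\Omega_2)$. Together with (5), this gives
$$\mathbb P\big(Z'\in\pi(\Omega_1),\ \operatorname{dist}(Z',\pi(\Omega_2))\le4L^2s\big)\ge c_2s-(C_1+1)\Delta.\tag{6}$$

Suppose that the distinct cells $\pi(\Omega_1)$ and $\pi(\Omega_2)$ are not adjacent. Then two grid hyperplanes separate them, and the event in (6) puts $Z'$ within $4L^2s$ of both.

- If they are parallel, they are at least $2\rho$ apart, because a cell lies between them. The event is then empty when $4L^2s<\rho$.
- If they are perpendicular, the event has probability at most $L^{d-1}(8L^2s)^2$.

Fix $s$ so that $4L^2s<\rho$ and $L^{d-1}(8L^2s)^2<c_2s/2$. For small $\Delta$, either case contradicts (6). So $\pi$ preserves adjacency, and by symmetry so does $\pi^{-1}$.

By Lemma 11(iv), the half of $H$ containing $\Omega_1$ consists of the cells that are closer to $\Omega_1$ than to $\Omega_2$ in the adjacency graph. Every half arises in this way from an adjacent pair. Thus $\pi$ and $\pi^{-1}$ take halves to halves, and $\pi$ is a relabeling by Lemma 10.

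The probability bound of Theorem 4 is now (5). The pointwise assertion follows from (3) and (4). ∎

## Appendix E. Proofs of sharpness

### E.1 Proof of Theorem 7

Write $z=(z_1,\bar z)$. Assume that $z_0=0$ and that its separator is $\{z_1=0\}$. Let $p_\pm$ be the two extensions, and put $j=p_-(0)/p_+(0)$. By hypothesis, $\max(j,1/j)<K^2$.

*A measure-preserving map that moves the separator.* On a small cube $Q$ centered at $0$, define
$$\Phi(z)=\Big(\int_0^{z_1}p(s,\bar z)\,ds,\ \bar z\Big).$$
On the two sides, $D\Phi=\operatorname{diag}(p_\pm(0),1,\dots,1)+o(1)$ as $Q$ shrinks. The map $\Phi$ is bi-Lipschitz, preserves the sign of $z_1$, and sends $p\,dz$ to Lebesgue measure on $\Phi(Q)$.

Choose nonzero smooth bumps $\varphi_1,\varphi_2\ge0$ on $\mathbb R^{d-1}$, with disjoint supports, that are translates of each other in the $y_2$ direction. Then $\varphi_1-\varphi_2=\partial_2a$ for a smooth compactly supported function $a(\bar y)$. Choose a smooth cutoff $\chi(y_1)$ equal to $1$ near $0$. Take the supports small enough that $\chi a$ is compactly supported in $\Phi(Q)$.

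The field $(\chi\,\partial_2a,\,-\chi'a,\,0,\dots,0)$ is divergence-free. Let $\psi_t$ be its flow. Put $h=\Phi^{-1}\circ\psi_t\circ\Phi$ on $Q$, and $h=\mathrm{id}$ elsewhere. Then $h$ is bi-Lipschitz, preserves the law of $Z$, and satisfies $|h-\mathrm{id}|=O(t)$.

For small $t>0$, a trajectory that meets $\{y_1=0\}$ by time $t$ stays where $\chi=1$. It moves by $t(\varphi_1-\varphi_2)(\bar y)$ in the first coordinate only. So, up to null sets, $h$ changes the side of $z$ exactly on
$$W_1=\{z\in Q:-t\varphi_1(\bar z)<\Phi_1(z)<0\},\qquad W_2=\{z\in Q:0<\Phi_1(z)<t\varphi_2(\bar z)\}.$$
These sets have disjoint closures, and so do their images under $h$.

Let $J=j$ on $W_1$, $J=1/j$ on $W_2$, and $J=1$ elsewhere. Almost everywhere,
$$Dh=\operatorname{diag}(J,1,\dots,1)+o(1).$$
Here and below, $o(1)$ can be made uniformly small by first shrinking $Q$ and then $t$.

*Sharing the distortion between two mixing maps.* Independently of $t$, choose a smooth compactly supported function $\xi(\bar z)$ equal to $1/(1+j^{1/2})$ on $\operatorname{supp}\varphi_1$ and to $1/(1+j^{-1/2})$ on $\operatorname{supp}\varphi_2$. Set
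$$f(z)=z+\xi(\bar z)\,(h(z)-z),\qquad f'=f\circ h^{-1}.$$
We have $1+\xi(J-1)=\sqrt J$, and the derivative of $\xi$ contributes only $O(t)$. Hence, almost everywhere,
$$Df=\operatorname{diag}(J^{1/2},1,\dots,1)+o(1),\qquad(Df')\circ h=\operatorname{diag}(J^{-1/2},1,\dots,1)+o(1).$$

For a Lipschitz map $F$ on a convex open set, mollification shows that $F(u)-F(v)=A(u-v)$ for some $A$ in the closed convex hull of the essential range of $DF$. Applied on $\mathbb R^d$, this shows that $f$ and $f'$ are bi-Lipschitz.

A small enough ball about any point meets at most one of $W_1,W_2$, and at most one of their images. Applying the same fact on such a ball bounds the distortion of each map by $\max(j,1/j)^{1/2}+o(1)$, which is less than $K$.

Finally, $f(S)=f'(S)$, the vector $Z'=h(Z)$ has density $p$, and $f'(Z')=f(Z)$. For small $Q$, every cell has a part of positive probability outside $Q$, where $h=\mathrm{id}$. A valid relabeling would therefore fix the label of every cell. But the labels change on $W_1$, which has positive probability. ∎

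### E.2 Proof of Proposition 8

**(1)** Put $\lambda_0=\tau K^2\ge\lambda$. We use independent factors and coordinatewise maps. In both models, the first factor ranges over three consecutive intervals, mapped affinely onto $(0,1)$, $(1,2)$ and $(2,3)$:

| Model | Slopes | Latent density proportional to | Threshold |
|---|---|---|---|
| First | $(K,1,K)$ | $(\lambda_0\tau,\ \tau,\ 1)$ | first breakpoint |
| Second | $(1,K,1)$ | $(\lambda_0\tau,\ \lambda_0,\ 1)$ | second breakpoint |

Every other factor ranges over $(0,2)$ and is observed directly. Its density is constant on each side of a threshold at $1$, with contrast $\lambda_0\tau$.

Both models lie in $\mathcal M_0$ and have rigid grids. In both, the observed density of the first coordinate is proportional to $(\tau^2K,\tau,1/K)$, so they can be coupled with $f(Z)=f'(Z')$. The observed intervals $(0,1)$ and $(1,2)$ share a bin in the second model and not in the first. No relabeling reconciles this.

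**(2)** Take $S=(0,1)^d$, $f=\mathrm{id}$, a threshold at $1/2$ on each axis, and $p\propto\lambda^{q_1+\dots+q_d}$. For the second model, move the first threshold to $1/2+t$.

- Keeping the density and taking $Z'=Z$ gives $(\varepsilon,\eta,\delta)=(t,0,0)$.
- Moving the jump with the threshold and using a maximal coupling gives $(0,0,O(t))$.
- Moving the jump and coupling each factor by its quantiles gives $(0,O(t),0)$.

In each case $\mathbb P(q_1(Z)=1)-\mathbb P(q'_1(Z')=1)\ge ct$, so the identity relabeling has error at least $ct$. Also $q'(Z')=q(Z)$ with probability $1-O(t)$. Every other relabeling therefore has error bounded away from zero as $t\to0$.

**(3)** Start from the first model in (2). For small $r$, choose $m\asymp r^{1-d}$ disjoint bisected balls $B(w_k,r)$ centered on $\{z_1=1/2\}$. Fix a smooth bump $\varphi\ge0$ supported in the unit ball, with $\varphi(0)>0$. For $\alpha\in\{0,1\}^m$, put
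$$f_\alpha(z)=z+\gamma r\sum_k\alpha_k\,\varphi\Big(\frac{z-w_k}r\Big)e_1.$$
Choose $\gamma>0$, independently of $r$, so that $f_\alpha-\mathrm{id}$ has Lipschitz constant at most $\min\{1/2,(K-1)/(K+1)\}$. These models lie in $\mathcal M_0$. Each $f_\alpha$ maps each ball onto itself, and the observed densities are uniformly bounded below on $S$.

On label maps $S\to\{0,1\}^d$, use the pseudometric $\mathsf d(g,\tilde g)=\min_\pi\operatorname{vol}\{g\ne\pi\circ\tilde g\}$. The error of an estimate $\hat q$ is at least a constant times $\mathsf d(\hat q,g_\alpha)$, where $g_\alpha=q\circ f_\alpha^{-1}$. For small $r$, the identity is the best relabeling between any two of the $g_\alpha$. Hence
$$\mathsf d(g_\alpha,g_{\tilde\alpha})=c_3r^d\,\|\alpha-\tilde\alpha\|_1$$
for a constant $c_3>0$.

Changing one bit changes the observed law only inside one ball. So it changes the law of $n$ samples by $O(nr^d)$ in total variation. Take $r$ to be a small multiple of $n^{-1/d}$, so that this is at most $1/2$.

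Assouad's lemma (Yu, 1997) states that, under this total variation bound, every estimator of $\alpha$ makes at least $m/4$ expected bit errors for some $\alpha$. Apply it to the $g_{\hat\alpha}$ nearest to $\hat q$. By the triangle inequality,
$$\max_\alpha\mathbb E\,\mathsf d(\hat q,g_\alpha)\ge c_3r^dm/8\asymp n^{-1/d}.\qquad∎$$
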